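\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\title{Factorizable Joint Shift from Finite Samples:\\
Optimal Error Bounds for Most Class Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tasche represented factorizable joint shift with $d$ classes in terms of the source distribution and the two marginals of the target distribution. We prove a finite-sample version of this representation. If the target feature distribution is replaced by $n$ unlabelled observations, then the expected total variation error is at most $(d-1)u/\sqrt n+d^2/n$ for all class priors outside a fraction $2e^{-2u^2}$ of the probability simplex. The bound depends neither on the source distribution nor on the target feature distribution. On average over the priors, the error is at most $2d/\sqrt n$, and no estimator achieves a better order than $\min(1,d/\sqrt n)$. The exceptional priors cannot be dispensed with: for large $n$, the Gaussian decay in $u$ is sharp until $u$ reaches the order $\sqrt d$. The proof rests on the fact that the Jacobian of the representation and its sensitivity to sampling noise are sums over the same spanning trees.
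\end{abstract}

\section{Introduction}

A classifier is often trained on one population, the source, and deployed on another, the target. Without target labels, it can only be adapted under an assumption on how the two populations are related. He et al.~\cite{He} proposed to assume \emph{factorizable joint shift} (FJS): the density of the target with respect to the source is the product of a function of the features and a function of the label. Covariate shift and prior probability shift are special cases.

Tasche \cite[Theorem~2]{T22} showed that under FJS with $d$ classes, the target distribution can be computed from the source distribution, the target feature distribution and the target class priors by solving $d-1$ nonlinear equations. He concluded that the features alone do not identify the target, but only a family of candidates indexed by the priors. Later he applied the result to the recalibration of binary classifiers \cite{T25} and extended it to general label spaces \cite{T26}. These are population-level results. In practice the equations are solved for a sample of $n$ target features. They can be arbitrarily ill-conditioned when the classes are well separated, so it is not obvious how large $n$ has to be.

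The same equations describe matrix scaling \cite{Sinkhorn}, information projections \cite{Csiszar} and semi-discrete entropic optimal transport, and the closest earlier work is found in the transport literature. Rigollet and Stromme \cite{RS} obtained parametric rates for the quadratic cost with constants exponential in the inverse regularisation parameter. Pooladian et al.~\cite[Theorem~3.7]{PDN} made this dependence polynomial in the semi-discrete case. They assume a density bounded above and below on a convex set, and their constants depend on these bounds, on $d$ and on the smallest prior. See \cite{GM,GNS} for recent finite-sample results on semi-discrete regularised transport. Bansil and Kitagawa \cite[Theorem~1.3]{BK} proved for unregularised transport that an error in the priors is amplified by a factor of order at most $d$. Since $d$ class frequencies have a sampling error of order $\sqrt{d/n}$, such an inequality leads to the rate $d^{3/2}/\sqrt n$.

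In this paper, we show that for all but a small set of priors the correct rate is $d/\sqrt n$, whatever the source and the target feature distribution are. The paper is organised as follows:
\begin{itemize}
\item Section~\ref{se:setting} ``The setting'' restates the representation of \cite{T22} and defines its sample version.
\item Section~\ref{se:prop} ``Properties of the posterior correction'' provides a comparison principle, a leave-one-out bound and a bound in terms of spanning trees.
\item Section~\ref{se:main} ``The finite-sample representation'' contains the main result (Theorem~\ref{th:main}). It also treats the case where the priors are estimated too (Corollary~\ref{co:both}).
\item Section~\ref{se:opt} ``Optimality'' shows that no estimator has a better average rate (Theorem~\ref{th:minimax}) and that the bound on the size of the exceptional set is sharp (Theorem~\ref{th:tail}). Neither statement loses a logarithmic factor.
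\item Section~\ref{se:concl} ``Conclusions'' sums up and lists open questions.
\end{itemize}

\section{The Setting}\label{se:setting}

We write $\Delta=\{q\in(0,1)^d:\sum_i q_i=1\}$ for the open simplex, $e_i$ for the unit vectors and $\|a\|=\frac12\sum_i|a_i|$ for $a\in\mathbb R^d$. For probability measures, $\|Q-Q'\|=\sup_F|Q[F]-Q'[F]|$. For $S\subset\{1,\dots,d\}$, let $a(S)=\sum_{i\in S}a_i$.

\begin{Assumption}\label{as:main}
$\mathcal X$ is a measurable space and $d\ge2$. The source distribution $P$ on $\mathcal X\times\{1,\dots,d\}$ has the feature marginal $P_X$ and the posterior class probabilities $\eta:\mathcal X\to\Delta$. The target feature distribution is a probability measure $\mu\ll P_X$. The observations $X_1,X_2,\dots$ are independent with distribution $\mu$, and $\mu_n=\frac1n\sum_{s=1}^n\delta_{X_s}$.
\end{Assumption}

Assumption~\ref{as:main} is in force throughout. No positive lower bound on $\eta$ is required, and Remark~\ref{rm:zeros} below deals with posteriors that vanish.

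For $\theta\in\mathbb R^d$ and a finite measure $\nu\ne0$ on $\mathcal X$, define
\begin{equation}\label{eq:corr}
\eta_i^\theta(x)=\frac{e^{\theta_i}\eta_i(x)}{\sum_j e^{\theta_j}\eta_j(x)},
\qquad M_\nu(\theta)=\int\eta^\theta\,d\nu .
\end{equation}
Adding a constant to all $\theta_i$ changes nothing, so we may restrict $\theta$ to $V=\{\theta:\theta_d=0\}\cong\mathbb R^{d-1}$.

Theorem~2 and Corollary~4 of \cite{T22} can be phrased as follows. A distribution with feature marginal $\mu$ and class priors $q\in\Delta$ is related to $P$ by FJS if and only if its posterior is $\eta^\theta$ for a solution $\theta$ of
\begin{equation}\label{eq:system}
M_\mu(\theta)=q .
\end{equation}
The constants $\varrho_i$ of \cite{T22} are given by $e^{\theta_i}=\varrho_i\,q_ip_d/(p_iq_d)$, where the $p_i$ are the source priors. By Lemma~\ref{le:basic} below, $M_\nu(\theta)=b$ has exactly one solution $\theta(\nu,b)\in V$ for each $b\in\nu[\mathcal X]\,\Delta$.

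\begin{Definition}
For $q\in\Delta$, let $Q_q$ be the distribution with feature marginal $\mu$ and posterior $\eta^{\theta(\mu,q)}$. Let $\widehat Q_q$ be the distribution with feature marginal $\mu$ and posterior $\eta^{\theta(\mu_n,q)}$. The \emph{risk} at $q$ is
\[
R_n(q)=E\|\widehat Q_q-Q_q\|=E\int\bigl\|\eta^{\theta(\mu_n,q)}-\eta^{\theta(\mu,q)}\bigr\|\,d\mu .
\]
\end{Definition}

Thus $(Q_q)_{q\in\Delta}$ is the family of all FJS targets compatible with $\mu$. The posterior $\eta^{\theta(\mu_n,q)}$ is computed from $\eta$, $q$ and the sample alone. Under $Q_q$, the classifier that maximises it has an expected error probability within $2R_n(q)$ of the Bayes error.

\section{Properties of the Posterior Correction}\label{se:prop}

Differentiation of \eqref{eq:corr} in the direction $u\in\mathbb R^d$ gives
\begin{equation}\label{eq:deriv}
\partial_u\eta_i^\theta=\sum_j\eta_i^\theta\eta_j^\theta\,(u_i-u_j).
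\end{equation}
Hence the derivative of $M_\nu$ is the Laplacian $L$ of a weighted complete graph on the classes:
\begin{equation}\label{eq:lap}
(Lu)_i=\sum_j c_{ij}(u_i-u_j),\qquad c_{ij}=c_{ij}(\nu,\theta)=\int\eta_i^\theta\eta_j^\theta\,d\nu>0 .
\end{equation}
For a spanning tree $T$ of this graph, let $c_T=\prod_{ij\in T}c_{ij}$, and let $Z=\sum_Tc_T$. Removing an edge $e$ splits $T$ into two components. We denote by $S_{T,e}$ the vertex set of the component that does not contain $d$.

The first lemma is classical in substance. See \cite{Sinkhorn} for (ii) with finitely supported $\nu$, and \cite{BGH} for comparison principles like (i) in demand theory.

\begin{Lemma}\label{le:basic}
Let $\nu\neq0$ be a finite measure on $\mathcal X$.
\begin{itemize}
\item[(i)] If $M_{\nu,j}(\theta')\le M_{\nu,j}(\theta)$ for all $j\ne i$, then $\eta_i^{\theta'}\ge\eta_i^\theta$ everywhere on $\mathcal X$.
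\item[(ii)] $M_\nu$ is a diffeomorphism from $V$ onto $\nu[\mathcal X]\,\Delta$. In the first $d-1$ coordinates, its Jacobian determinant is $Z(\nu,\theta)$.
\end{itemize}
\end{Lemma}
\begin{proof}
With $a=\theta'-\theta$ we have
\begin{equation}\label{eq:ratio}
\eta_j^{\theta'}=\eta_j^\theta\,e^{a_j}\Big/\sum_l\eta_l^\theta e^{a_l}.
\end{equation}
If $a$ is not constant and $j$ maximises $a_j$, then $\eta_j^{\theta'}>\eta_j^\theta$ everywhere, and so $M_{\nu,j}(\theta')>M_{\nu,j}(\theta)$. Under the hypothesis of (i), this forces $j=i$. This proves (i), and also the injectivity of $M_\nu$ on $V$.

For $b\in\nu[\mathcal X]\Delta$, the function $\Phi(\theta)=\int\log\sum_je^{\theta_j}\eta_j\,d\nu-\sum_jb_j\theta_j$ is finite and convex. For $\theta\in V\setminus\{0\}$, dominated convergence gives
\[
\lim_{s\to\infty}\Phi(s\theta)/s=\nu[\mathcal X]\max_j\theta_j-\sum_jb_j\theta_j>0 .
\]
Therefore $\Phi$ attains its minimum on $V$, and there $M_\nu(\theta)=b$. The Jacobian determinant is $Z>0$ by \eqref{eq:lap} and Lemma~\ref{le:kirch}(i) in Appendix~\ref{se:kirch}.
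\end{proof}

By the implicit function theorem, all solutions considered below depend continuously on $q$ and on the vectors $\eta(X_s)$. In particular, they are measurable.

The next lemma is the counterpart for \eqref{eq:corr} of the inequality of Bansil and Kitagawa \cite{BK}, who also argue by ordering the classes.

\begin{Lemma}\label{le:stab}
For all $\nu,\theta,\theta'$, we have $\int\|\eta^{\theta'}-\eta^\theta\|\,d\nu\le(d-1)\,\|M_\nu(\theta')-M_\nu(\theta)\|$.
\end{Lemma}
\begin{proof}
Number the classes such that $\theta_i'-\theta_i$ is non-increasing. By \eqref{eq:ratio}, for each $x$ the differences $\eta_i^{\theta'}(x)-\eta_i^\theta(x)$ are first non-negative and then non-positive, and they sum to zero. Their partial sums $F_1(x),\dots,F_{d-1}(x)$ are therefore non-negative, and the largest one equals $\|\eta^{\theta'}(x)-\eta^\theta(x)\|$. Each $\int F_l\,d\nu$ is at most $\|M_\nu(\theta')-M_\nu(\theta)\|$.
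\end{proof}

Lemma~\ref{le:stab} charges every step with the worst subset of classes. Infinitesimally, it is enough to consider the subsets cut out by a random spanning tree.

\begin{Lemma}\label{le:speed}
Let $L$, $c_T$ and $Z$ belong to $(\nu,\theta)$, and let $Lu=\xi$. Then
\[
\int\|\partial_u\eta^\theta\|\,d\nu\ \le\ \sum_T\frac{c_T}{Z}\sum_{e\in T}|\xi(S_{T,e})| .
\]
\end{Lemma}
\begin{proof}
By \eqref{eq:deriv}, the left-hand side is at most $\sum_{i<j}c_{ij}|u_i-u_j|$. Apply Lemma~\ref{le:kirch}(ii) and the triangle inequality. On an edge $e\in T$, the flow $J^T$ of that lemma has the absolute value $|\xi(S_{T,e})|$, because $e$ is the only edge of $T$ that leaves $S_{T,e}$.
\end{proof}

We will move from the population to the sample along a path. For $q\in\Delta$ and $0\le t\le1$, let
\begin{equation}\label{eq:path}
\nu_t=(1-t)\mu+t\mu_n,\qquad\theta_t=\theta(\nu_t,q),\qquad f_t(x)=\|\eta^{\theta_t}(x)-\eta^{\theta_0}(x)\| .
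\end{equation}
Note that $\theta_0$ is not random and that $R_n(q)=E\int f_1\,d\mu$. A leave-one-out argument, as in the theory of algorithmic stability \cite{BE}, shows that it hardly matters whether $f_t$ is integrated over the sample or over the population.

\begin{Lemma}\label{le:loo}
For $0<t\le1$, we have $\bigl|E\int f_t\,d(\mu_n-\mu)\bigr|\le\frac{d-1}{n+1}$.
\end{Lemma}
\begin{proof}
Let $\nu=\nu_t+\frac tn\delta_{X_{n+1}}$. This measure has mass $1+t/n$ and is symmetric in $X_1,\dots,X_{n+1}$. For $s\le n+1$ and $i\le d$, define
\[
\nu^{(s)}=\nu-\tfrac tn\delta_{X_s},\qquad
\eta^{(s)}=\eta^{\theta(\nu^{(s)},q)},\qquad
G_i=\eta_i^{\theta(\nu,\,q+te_i/n)} .
\]
As $\nu^{(s)}\le\nu$, the components $j\neq i$ of $M_{\nu^{(s)}}$ at $\theta(\nu,q+te_i/n)$ are at most $q_j$. Lemma~\ref{le:basic}(i) gives $\eta_i^{(s)}\le G_i$ for all $s$ and $i$. Consequently,
\[
0\le\|\eta^{(n+1)}-\eta^{(1)}\|=\sum_i\max\bigl(\eta_i^{(n+1)},\eta_i^{(1)}\bigr)-1\le\sum_iG_i-1=:G .
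\]
Now $\int G\,d\nu=(1+td/n)-(1+t/n)=(d-1)t/n$, which implies $\sum_{s=1}^{n+1}G(X_s)\le d-1$. By symmetry, $E\,G(X_1)\le(d-1)/(n+1)$. The claim follows because
\[
E\!\int\! f_t\,d\mu_n=E\|\eta^{(n+1)}(X_1)-\eta^{\theta_0}(X_1)\|,\qquad
E\!\int\! f_t\,d\mu=E\|\eta^{(1)}(X_1)-\eta^{\theta_0}(X_1)\| .\qedhere
\]
\end{proof}

\section{The Finite-Sample Representation}\label{se:main}

For a vector $k=(k_1,\dots,k_d)$ of non-negative integers, let $\lambda_k$ be the Dirichlet distribution on $\Delta$ with density $C_k\prod_iq_i^{k_i}$ with respect to $dq_1\cdots dq_{d-1}$. In particular, $\lambda_0$ is the uniform distribution.

\begin{Theorem}\label{th:main}
Under Assumption~\ref{as:main}, let $n\ge1$ and $m=k_1+\dots+k_d$. Then every Borel set $B\subset\Delta$ with $\lambda_k[B]>0$ satisfies
\begin{equation}\label{eq:main}
\frac1{\lambda_k[B]}\int_BR_n\,d\lambda_k\ \le\
(d-1)\left(\sqrt{\frac{\log(2/\lambda_k[B])}{2n}}+\frac{d+m+1}{n}\right).
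\end{equation}
\end{Theorem}

The difficulty is that the sampling noise has to be evaluated at a parameter $\theta_t$ and on sets $S_{T,e}$ that depend on the whole sample. We substitute $\theta$ for $q$, as in the Kac--Rice formula \cite{AW}. The Jacobian then cancels the denominator $Z$ in Lemma~\ref{le:speed}, and what remains is a sum of terms that involve only a few observations each.

\begin{proof}
\emph{Step 1: Reduction to the speed along the path.} Fix $q$ and the sample, and use the notation \eqref{eq:path}. By the implicit function theorem, $t\mapsto\theta_t$ is continuously differentiable on $[0,1]$. Let $v_t=\int\|\frac{d}{dt}\eta^{\theta_t}\|\,d\nu_t$. By \eqref{eq:deriv}, the function $D(t)=\int f_t\,d\nu_t$ is Lipschitz continuous. Moreover, $D(0)=0$ and
\[
D(t+h)-D(t)\le\int\|\eta^{\theta_{t+h}}-\eta^{\theta_t}\|\,d\nu_t+h\int f_{t+h}\,d(\mu_n-\mu).
\]
Hence $D'(t)\le v_t+\int f_t\,d(\mu_n-\mu)$ almost everywhere. We also have $\int f_1\,d\mu=D(1)-\int f_1\,d(\mu_n-\mu)$. Taking expectations and applying Lemma~\ref{le:loo} twice, we obtain
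\begin{equation}\label{eq:step1}
R_n(q)\le\int_0^1E\,v_t\,dt+\frac{2(d-1)}{n}.
\end{equation}

\emph{Step 2: A random cut.} For $\theta\in V$, let $\xi^\theta=\int\eta^\theta\,d(\mu_n-\mu)$. Differentiation of $M_{\nu_t}(\theta_t)=q$ gives $L\dot\theta_t=-\xi^{\theta_t}$, where $L$ belongs to $(\nu_t,\theta_t)$.

Now fix $t$ and enlarge the probability space. Draw $q$ from $\lambda_k$, independently of the sample. Then draw a spanning tree $T$ with probability $c_T(\nu_t,\theta_t)/Z(\nu_t,\theta_t)$, and finally an edge $e$ uniformly from the $d-1$ edges of $T$. Let $W=|\xi^{\theta_t}(S_{T,e})|$. Lemma~\ref{le:speed} says that
\begin{equation}\label{eq:step2}
v_t\le(d-1)\,E[W\,|\,q,X_1,\dots,X_n].
\end{equation}

\emph{Step 3: $W$ is sub-Gaussian.} Let $r=d-1+m$. We claim that
\begin{equation}\label{eq:mgf}
E\,e^{aW}\le2\exp\Bigl(\frac{ar}{n}+\frac{a^2}{8n}\Bigr)\qquad\text{for all }a>0 .
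\end{equation}
For a fixed sample, substitute $q=M_{\nu_t}(\theta)$ in the integral over $q$. By Lemma~\ref{le:basic}(ii), the Jacobian is $Z(\nu_t,\theta)$. Tonelli's theorem then gives, for every Borel function $\psi\ge0$,
\begin{equation}\label{eq:rice}
E\,\psi(W)=\frac{C_k}{d-1}\sum_T\sum_{e\in T}\int_VE\Bigl[H_{T,\theta}\;\psi\bigl(|\xi^\theta(S_{T,e})|\bigr)\Bigr]\,d\theta ,
\end{equation}
where
\[
H_{T,\theta}=\prod_{ij\in T}\int\eta_i^\theta\eta_j^\theta\,d\nu_t\ \prod_{i=1}^d\Bigl(\int\eta_i^\theta\,d\nu_t\Bigr)^{k_i}.
\]
Inside the expectation on the right-hand side of \eqref{eq:rice}, $\theta$, $T$ and $e$ are not random. Each of the $r$ factors of $H_{T,\theta}$ has the form $(1-t)\int g\,d\mu+\frac tn\sum_sg(X_s)$ with a non-random function $0\le g\le1$. Multiplying out shows that $H_{T,\theta}$ is a finite sum of non-negative terms $H$, each of which is a function of $(X_s)_{s\in I}$ for a non-random set $I$ of at most $r$ indices.

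Consider one such term. The variable $\xi^\theta(S_{T,e})$ is a sum of $n$ independent centred summands, one for each observation, and each takes values in an interval of length $1/n$. The summands with $s\in I$ contribute at most $r/n$ in absolute value. The sum $Y$ of the others is independent of $H$, and Hoeffding's lemma \cite{Hoeffding} gives $Ee^{a|Y|}\le Ee^{aY}+Ee^{-aY}\le2e^{a^2/(8n)}$. Thus
\[
E\bigl[H\,e^{a|\xi^\theta(S_{T,e})|}\bigr]\le2\exp\Bigl(\frac{ar}n+\frac{a^2}{8n}\Bigr)\,E[H].
\]
Sum over the terms and insert the result in \eqref{eq:rice}. The remaining factor is the right-hand side of \eqref{eq:rice} for $\psi=1$, which equals $1$. This proves \eqref{eq:mgf}.

\emph{Step 4: Conclusion.} Let $\ell=\log(2/\lambda_k[B])$. Jensen's inequality and \eqref{eq:mgf} with $a=\sqrt{8n\ell}$ yield
\[
E[W\,|\,q\in B]\le\frac1a\log\frac{Ee^{aW}}{\lambda_k[B]}\le\frac rn+\frac\ell a+\frac a{8n}=\frac rn+\sqrt{\frac{\ell}{2n}} .
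\]
This holds for every $t$. Average \eqref{eq:step1} over $B$ and use \eqref{eq:step2} to obtain \eqref{eq:main}.
\end{proof}

\begin{Corollary}\label{co:tail}
Under Assumption~\ref{as:main}, for all $n\ge1$ and $u>0$,
\begin{subequations}
\begin{align}
\lambda_0\Bigl[q:\ R_n(q)>\frac{(d-1)\,u}{\sqrt n}+\frac{d^2}{n}\Bigr]&\le2e^{-2u^2},\label{eq:tail}\\
\int R_n\,d\lambda_0&\le\frac{2d}{\sqrt n}.\label{eq:mean}
\end{align}
\end{subequations}
\end{Corollary}
\begin{proof}
If the set $B$ in \eqref{eq:tail} has positive measure, then \eqref{eq:main} implies $2u^2\le\log(2/\lambda_0[B])$. For $B=\Delta$, the right-hand side of \eqref{eq:main} is at most $d/\sqrt n+d^2/n$. This gives \eqref{eq:mean} for $n\ge d^2$. Otherwise, \eqref{eq:mean} follows from $R_n\le1$.
\end{proof}

\begin{Remark}
The distribution $\lambda_k$ has the mean $((k_i+1)/(m+d))_i$, and its coordinates have standard deviations below $m^{-1/2}$. For $m\le\sqrt n$, the bound \eqref{eq:main} with $B=\Delta$ still gives the order $d/\sqrt n$. Hence it suffices to average over shrinking perturbations of any given prior, in the spirit of smoothed analysis \cite{ST}.
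\end{Remark}

\begin{Remark}
Let $Q$ be any distribution with marginals $\mu$ and $q$. For all $q'\in\Delta$, Lemma~\ref{le:stab} gives $\|Q_{q'}-Q_q\|\le(d-1)\|q'-q\|\le(d-1)\|Q_{q'}-Q\|$. Therefore
\[
E\|\widehat Q_q-Q\|\le R_n(q)+d\,\inf_{q'}\|Q-Q_{q'}\| .
\]
This covers the cases where FJS holds only approximately or where $\eta$ is an estimate from a separate training sample.
\end{Remark}

\begin{Remark}\label{rm:zeros}
If $\eta$ has zeros, replace it by $\eta_\varepsilon=(\eta+\varepsilon)/(1+d\varepsilon)$. For a fixed sample and fixed $x$, the estimated posterior is a bounded semi-algebraic function of $\varepsilon$. So it has a limit for $\varepsilon\downarrow0$, which we take as the estimator. If an FJS target with marginals $\mu$ and $q$ exists, its posterior is $\eta^\theta=\lim\eta_\varepsilon^\theta$ for some $\theta$ by \cite[Corollary~4]{T22}. By Lemma~\ref{le:stab}, this target is the limit of the distributions $Q_q$ built from $\eta_\varepsilon$. By dominated convergence, \eqref{eq:main} remains true for every Borel set $B$ of priors for which an FJS target exists.
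\end{Remark}

\subsection{Estimated Class Priors}

Both target marginals in the representation may be replaced by samples. The features and the labels need not be observed on the same objects.

\begin{Corollary}\label{co:both}
Under Assumption~\ref{as:main}, let $N$ be the vector of class counts of $m\geq1$ labels drawn independently from $q$, and let $q'$ be drawn from $\lambda_N$, both independently of $X_1,\dots,X_n$. Then
\[
\int E\|\widehat Q_{q'}-Q_q\|\,\lambda_0(dq)\le\frac{2d}{\sqrt n}+\frac d{\sqrt m}.
\]
\end{Corollary}
\begin{proof}
Let $q$ be random with distribution $\lambda_0$. Given $N$, the vectors $q$ and $q'$ are independent with distribution $\lambda_N$. In particular, $q'$ has the distribution $\lambda_0$, and $E\|\widehat Q_{q'}-Q_{q'}\|\le2d/\sqrt n$ by \eqref{eq:mean}.

To bound $E\|Q_{q'}-Q_q\|$, condition on $N$ and use the rotation argument of Maurey and Pisier \cite{Pisier}. Split $g\in\mathbb R^{2(m+d)}$ into blocks $g_i$ of dimension $2(N_i+1)$, and let $\pi_i(g)=|g_i|^2/|g|^2$ with Euclidean norms. We may assume $q=\pi(G)$ and $q'=\pi(G')$ for independent standard normal vectors $G,G'$. Let $G_s=G\cos s+G'\sin s$ and $q_s=\pi(G_s)$. The derivative $\dot G_s$ is standard normal and independent of $G_s$. Hence, given $G_s$, each $\dot q_s(S)$ is centred normal with variance
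\[
4q_s(S)(1-q_s(S))/|G_s|^2\le1/|G_s|^2 .
\]
Apply Lemma~\ref{le:speed} with $\nu=\mu$, $\theta=\theta(\mu,q_s)$ and $\xi=\dot q_s$. The tree weights are functions of $G_s$. Integration over a quarter turn gives
\[
E\|Q_{q'}-Q_q\|\le\frac\pi2\,(d-1)\sqrt{\frac2\pi}\;E\frac1{|G|}\le\frac{\sqrt\pi\,(d-1)}{2\sqrt{m+d-1}}\le\frac d{\sqrt m},
\]
where we used $E|G|^{-2}=1/(2(m+d)-2)$.
\end{proof}

\section{Optimality}\label{se:opt}

The lower bounds use families $(\eta_\tau)_{\tau>0}$ of increasingly sharp source posteriors. Suppose that $\eta_\tau^{\vartheta_\tau}\to\varphi$ holds $\nu$-almost everywhere as $\tau\to\infty$, for some parameters $\vartheta_\tau$ and a probability measure $\nu$. By Lemma~\ref{le:stab} and the triangle inequality, the exact solutions for $\eta_\tau$ then satisfy
\begin{equation}\label{eq:limit}
\limsup_{\tau\to\infty}\int\|\eta_\tau^{\theta(\nu,q)}-\varphi\|\,d\nu\le(d-1)\Bigl\|\int\varphi\,d\nu-q\Bigr\| .
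\end{equation}

\subsection{Arbitrary Estimators}

An \emph{estimator} $\widehat\eta$ assigns a probability vector to each $x$, measurably in $(x,q,X_1,\dots,X_n)$. It may use full knowledge of $P$.

\begin{Theorem}\label{th:minimax}
For all $d\ge2$ and $n\ge1$, there are a source distribution $P$ and two target feature distributions $\mu_+,\mu_-$ as in Assumption~\ref{as:main} such that every estimator satisfies
\[
\max_{\mu\in\{\mu_+,\mu_-\}}\int E\!\int\|\widehat\eta-\eta^{\theta(\mu,q)}\|\,d\mu\;\lambda_0(dq)\ \ge\ \frac1{150}\min\Bigl(1,\frac{d-1}{\sqrt n}\Bigr).
\]
\end{Theorem}
\begin{proof}
Let $P_X$ be uniform on $\mathcal X=[0,1]$, and let $\eta_{\tau,i}(z)$ be proportional to $e^{\tau iz}$. Given thresholds $0=z_0<z_1<\dots<z_d=1$, the parameters
\begin{equation}\label{eq:thr}
\vartheta_{\tau,i}=-\tau(z_1+\dots+z_{i-1})
\end{equation}
make $\eta_\tau^{\vartheta_\tau}$ converge to $e_i$ on $(z_{i-1},z_i)$.

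Let $\varepsilon=1/(2\sqrt n)$, and let $\mu_\pm$ have the distribution functions $F_\pm(z)=z\pm\varepsilon\min(z,1-z)$. Both densities are at least $1/2$. The Hellinger affinity of $\mu_+$ and $\mu_-$ is $\sqrt{1-\varepsilon^2}$, so
\[
\|\mu_+^{\otimes n}-\mu_-^{\otimes n}\|\le\sqrt{1-(1-\varepsilon^2)^n}\le1/2 .
\]
Put $s_i=q_1+\dots+q_i$, and let $\varphi_\pm(z)=e_i$ if $s_{i-1}<F_\pm(z)\le s_i$. By \eqref{eq:limit} and dominated convergence, $\eta_\tau^{\theta(\mu_\pm,q)}\to\varphi_\pm$ in $L^1(\mu_\pm\otimes\lambda_0)$. It therefore suffices to prove the bound with $\varphi_\pm$ in place of $\eta^{\theta(\mu_\pm,q)}$ and with the constant $1/128$.

Fix $z\in[1/4,3/4]$, so that $F_+(z)-F_-(z)\ge\varepsilon/2$. Under $\lambda_0$, the $s_1,\dots,s_{d-1}$ are the order statistics of $d-1$ independent uniform variables. Hence $\varphi_+(z)\ne\varphi_-(z)$ has $\lambda_0$-probability at least
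\[
1-e^{-(d-1)\varepsilon/2}\ge\tfrac18\min\bigl(1,(d-1)/\sqrt n\bigr).
\]
For such $q$, the two losses $\|\widehat\eta(z)-\varphi_\pm(z)\|$ lie in $[0,1]$ and sum to at least $1$. Their expectations under $\mu_+^{\otimes n}$ and $\mu_-^{\otimes n}$, respectively, thus have an average of at least $1/4$. Integration over an interval of length $1/2$ against densities of at least $1/2$ gives the constant $\frac18\cdot\frac14\cdot\frac14=\frac1{128}$.
\end{proof}

By \eqref{eq:mean} and Theorem~\ref{th:minimax}, the minimax rate for estimating the family $(Q_q)_{q\in\Delta}$ in $\lambda_0$-mean is $\min(1,d/\sqrt n)$, and solving \eqref{eq:system} on the sample attains it.

\subsection{Exceptional Priors}

The exceptional set in \eqref{eq:tail} is not an artefact of the proof.

\begin{Theorem}\label{th:tail}
There are absolute constants $c,C>0$ with the following property. For all integers $d$ and $\kappa$ with $1\le\kappa\le d/4$ and every sufficiently large $n$, there are $P$ and $\mu$ as in Assumption~\ref{as:main} with
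\[
\lambda_0\bigl[q:\ R_n(q)\ge c\,d\sqrt{\kappa/n}\,\bigr]\ \ge\ e^{-C\kappa}.
\]
\end{Theorem}

Hence the exponent $u^2$ in \eqref{eq:tail} has the right order up to $u$ of order $\sqrt d$. Beyond that order, no exceptional priors are left:

\begin{Proposition}\label{pr:all}
Under Assumption~\ref{as:main}, $R_n(q)\le3(d-1)^{3/2}/\sqrt n$ for all $q\in\Delta$ and $n\ge1$.
\end{Proposition}

Both results are proved in Appendix~\ref{se:proofs}.

\section{Conclusions}\label{se:concl}

The representation of factorizable joint shift in \cite{T22} remains usable when the target feature distribution is only known through a sample, however ill-conditioned its equations are. For a small error $\varepsilon$ on average over the class priors, a sample size of order $d^2/\varepsilon^2$ is sufficient and, in the worst case, necessary. The sample version of the representation can require the order $d^3/\varepsilon^2$, but at each sample size the priors that behave so badly form an exponentially small part of the simplex. Since the upper bounds do not depend on $\eta$, they also apply to semi-discrete entropic transport plans, uniformly over all real-valued measurable costs and all regularisation parameters.

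We leave the following questions open:
\begin{itemize}
\item Theorem~\ref{th:tail} concerns the sample solution of \eqref{eq:system}. How much can a bias correction gain on the exceptional priors?
\item Does Theorem~\ref{th:main} have a counterpart for the general label spaces of \cite{T26}, with an effective number of classes in place of $d$?
\end{itemize}

\appendix
\section{Kirchhoff's Formulae}\label{se:kirch}

\begin{Lemma}\label{le:kirch}
Let $c_{ij}=c_{ji}>0$, and define $L$, $c_T$ and $Z$ as in Section~\ref{se:prop}.
\begin{itemize}
\item[(i)] The matrix obtained from $L$ by deleting the last row and column has the determinant $Z$.
\item[(ii)] Let $Lu=\xi$. For a spanning tree $T$, let $J^T$ be the unique antisymmetric matrix that vanishes off the edges of $T$ and satisfies $\sum_jJ^T_{ij}=\xi_i$ for all $i$. Then $c_{ij}(u_i-u_j)=Z^{-1}\sum_Tc_TJ_{ij}^T$.
\end{itemize}
\end{Lemma}

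Both statements can be found in Chapter~II of Bollob\'as \cite{Bollobas}. Part (i) is the matrix-tree theorem. Part (ii) is Kirchhoff's formula for electrical currents. It is usually stated for $\xi=e_a-e_b$, and the general case follows by linearity.

\section{Proofs}\label{se:proofs}

\subsection{Proof of Theorem~\ref{th:tail}}

We let $\kappa$ groups of classes produce a bias of order $(\kappa n)^{-1/2}$ each. These biases add up and displace the boundaries between all the other classes.

\emph{The priors.} Let $g=\lfloor d/(4\kappa)\rfloor$ and $D=d-\kappa g$, so that $g\ge d/(8\kappa)$ and $D-1\ge d/2$. Call the classes $1,\dots,D$ \emph{ordered}, and divide the others into $\kappa$ groups of size $g$. Let $a_j$ be the total prior of group $j$, and put $s_i=q_1+\dots+q_i$ and $w(z)=\min(z,1-z)$. Consider the conditions
\begin{equation}\label{eq:K}
\frac1{16\kappa}\le a_j\le\frac1{2\kappa}\quad(j=1,\dots,\kappa),\qquad\sum_{i<D}w(s_i/s_D)\ge\frac d8 .
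\end{equation}
Under $\lambda_0$, the vector $(a_1,\dots,a_\kappa,s_D)$ is obtained by normalising independent gamma variables with shapes $g,\dots,g,D$. A gamma variable with integer shape $l\ge1$ lies in $[l,2l]$ with probability at least some absolute $c_0>0$. If all $\kappa+1$ variables do so, the first condition holds.

The ratios $s_i/s_D$, $i<D$, are uniform order statistics independent of the $a_j$. The sum in \eqref{eq:K} is therefore symmetrically distributed about $(D-1)/4\ge d/8$. Hence \eqref{eq:K} has probability at least $c_0^{\kappa+1}/2$, and it holds on a compact set $K\subset\Delta$ with $\lambda_0[K]\ge c_0^{\kappa+1}/4$. Below, $O$ and $o$ refer to $n\to\infty$ with $d$ and $\kappa$ fixed, uniformly in $q\in K$.

\emph{The source.} Let $\gamma=(\kappa n)^{-1/2}$ and $\Lambda(y)=\operatorname{dist}(y,2\gamma\mathbb Z)$, and let $\chi(y)\in\{\pm1\}$ be the right derivative of $\Lambda$. The features are triples
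\[
x=(j,y,z)\in\{1,\dots,\kappa\}\times[0,1/\kappa]\times[0,1].
\]
Under $\mu=P_X$, the pair $(j,y)$ is uniformly distributed, and $z$ has the conditional distribution function $z+\chi(y)w(z)$. Let $\eta_{\tau,i}(j,y,z)$ be proportional to $e^{\tau iz}$ for ordered classes $i$, to $e^{-\tau^2y}$ for $i$ in group $j$, and to $e^{-\tau^3}$ for $i$ in any other group.

A \emph{threshold rule} with thresholds $y_1,\dots,y_\kappa$ and $0=z_0<\dots<z_D=1$ acts as follows. If $y<y_j$, it distributes $x$ over group $j$ in the proportions $q_i/a_j$. If $y>y_j$ and $z_{i-1}<z<z_i$, it assigns $x$ to the ordered class $i$. Off the thresholds, this rule is the limit of $\eta_\tau^{\vartheta_\tau}$, with \eqref{eq:thr} for the ordered classes and $\vartheta_{\tau,i}=\tau^2y_j+\log q_i$ for $i$ in group $j$.

Let $\varphi$ be the threshold rule with $\int\varphi\,d\mu=q$. Its thresholds are $y_j=a_j$ and the solutions $z_i=s_i/s_D+o(1)$ of
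\begin{equation}\label{eq:pop}
s_i=z_is_D+w(z_i)\sum_j\bigl(\Lambda(1/\kappa)-\Lambda(a_j)\bigr).
\end{equation}
Let $\widehat\varphi$ be a threshold rule, with thresholds off the sample values, that treats the sample as follows. Among the observations with first coordinate $j$, the $n_j=\lfloor na_j\rfloor$ with the smallest $y$ go to group $j$. The \emph{remaining} observations are ranked by $z$ and cut into the ordered classes after the ranks $\lfloor ns_i\rfloor$, $i<D$. As $a_j\le1/(2\kappa)$, this is possible outside an event of exponentially small probability, whose contribution is absorbed in the error terms.

We have $\|\int\widehat\varphi\,d\mu_n-q\|=O(1/n)$. So \eqref{eq:limit} for $\mu$ and for $\mu_n$, together with Lemma~\ref{le:loo} for $t=1$, gives
\[
\liminf_{\tau\to\infty}R_n(q)\ge E\int\|\widehat\varphi-\varphi\|\,d\mu_n-O(1/n).
\]

\emph{Counting errors.} Let $U_i$ be the number of remaining observations with $z<z_i$. At those with ranks between $U_i$ and $\lfloor ns_i\rfloor$, we have $\|\widehat\varphi-\varphi\|=1$. The number of observations that $\varphi$ assigns to the classes $1,\dots,i$ is binomial with mean $ns_i$. It differs from $U_i$ by at most $\sum_j|N_j-n_j|$, where $N_j$ is the binomial number of observations that $\varphi$ assigns to group $j$. By Chebyshev's inequality and the compactness of $K$, the $D-1$ rank intervals are disjoint with probability $1-O(1/n)$. Hence
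\begin{equation}\label{eq:count}
\liminf_{\tau\to\infty}R_n(q)\ge\sum_{i<D}\bigl(s_i-EU_i/n\bigr)-O(1/n).
\end{equation}

\emph{The bias.} Let $Y_j$ be the largest $y$-value that $\widehat\varphi$ assigns to group $j$ in the sample. Up to the negligible event above, $Y_j$ is the $n_j$-th order statistic of $n$ uniform variables on $[0,1]$. Given $Y_j$, the smaller values are uniform on $[0,Y_j]$. The expected sum of $\chi(y)$ over the observations in group $j$ is therefore
\[
E\bigl[(n_j-1)\Lambda(Y_j)/Y_j\bigr]+O(1)=n\bigl(E\Lambda(Y_j)+o(\gamma)\bigr),
\]
because $0\le\Lambda\le\gamma$ and $(n_j-1)/(nY_j)\to1$ in $L^1$. Conditioning on the coordinates $(j,y)$ of all observations now yields
\[
EU_i/n=z_is_D+w(z_i)\sum_j\bigl(\Lambda(1/\kappa)-E\Lambda(Y_j)\bigr)+o(\gamma).
\]
Subtraction from \eqref{eq:pop} gives
\begin{equation}\label{eq:bias}
s_i-EU_i/n=w(z_i)\sum_j\bigl(E\Lambda(Y_j)-\Lambda(a_j)\bigr)+o(\gamma).
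\end{equation}
Uniformly on $K$, the variable $(Y_j-a_j)/\gamma$ is asymptotically centred normal with variance $\kappa a_j(1-a_j)\in[1/32,1/2]$. It follows that $E\Lambda(Y_j)\ge(c_1-o(1))\gamma$, where, with a standard normal $\zeta$,
\[
c_1=\min_{b\in[0,2],\ v\in[1/32,1/2]}E\operatorname{dist}(b+\sqrt v\,\zeta,\,2\mathbb Z)\in(0,1].
\]

Let $B_n=\{q\in K:\Lambda(a_j)\le c_1\gamma/2\text{ for all }j\}$. The vector $(a_j)_j$ has a density under $\lambda_0[\,\cdot\,|\,K]$. By the Riemann--Lebesgue lemma, $(a_j/\gamma\bmod2)_j$ is asymptotically uniform, so that $\lambda_0[B_n]\to\lambda_0[K]\,(c_1/2)^\kappa$. For $q\in B_n$, relations \eqref{eq:K}, \eqref{eq:count} and \eqref{eq:bias} imply
\[
\liminf_{\tau\to\infty}R_n(q)\ge\frac d8\cdot\frac{\kappa c_1\gamma}2-o(\gamma)=\Bigl(\frac{c_1}{16}-o(1)\Bigr)\,d\sqrt{\frac\kappa n}.
\]
For large $n$, Fatou's lemma provides a $\tau$ such that $R_n(q)\ge\frac{c_1}{20}\,d\sqrt{\kappa/n}$ on a set of measure at least $\lambda_0[B_n]/2\ge c_0^{\kappa+1}(c_1/2)^\kappa/16$. \qed

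\subsection{Proof of Proposition~\ref{pr:all}}

Let $\widehat\theta=\theta(\mu_n,q)$ and $\widehat q=M_\mu(\widehat\theta)$. By Lemma~\ref{le:stab}, $R_n(q)\le(d-1)\sum_iE(\widehat q_i-q_i)^+$.

We bound the moments of $\widehat q_i$ by an exchangeability argument of the kind used in conformal prediction \cite{VGS}. Fix $i$ and an integer $l\ge1$, and let $\theta^+=\theta(\sum_{s=1}^{n+l}\delta_{X_s},\,nq+le_i)$. As in the proof of Lemma~\ref{le:loo}, we have $\eta_i^{\widehat\theta}\le\eta_i^{\theta^+}$. The variables $\eta_i^{\theta^+}(X_s)$, $s\le n+l$, are exchangeable, non-negative and sum to $nq_i+l$. Maclaurin's inequality for elementary symmetric means gives
\[
E\,\widehat q_i^{\;l}=E\prod_{s=n+1}^{n+l}\eta_i^{\widehat\theta}(X_s)\le E\prod_{s=n+1}^{n+l}\eta_i^{\theta^+}(X_s)\le\Bigl(\frac{nq_i+l}{n+l}\Bigr)^l\le\Bigl(q_i+\frac{l(1-q_i)}n\Bigr)^l .
\]
Since $E\max(\widehat q_i,q_i)\le(E\,\widehat q_i^{\;l}+q_i^l)^{1/l}$ and $2^{1/l}\le1+1/l$, the choice $l=\lceil\sqrt{nq_i/(1-q_i)}\,\rceil$ leads to
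\[
E(\widehat q_i-q_i)^+\le\frac{q_i}l+\frac{(l+1)(1-q_i)}n\le2\sqrt{\frac{q_i(1-q_i)}n}+\frac{2(1-q_i)}n .
\]
With $\delta=\sqrt{(d-1)/n}$, the Cauchy--Schwarz inequality yields $R_n(q)\le(d-1)(2\delta+2\delta^2)$. This is at most $3(d-1)\delta$ if $\delta\le1/2$. Otherwise, the claim follows from $R_n\le1$. \qed

\end{document}
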